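\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\COND}{\textnormal{\textsc{cond}}}

\title{Learning Optimal Model Agnostic Explanations\\ under Feature Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-agnostic explanation of a prediction is a small set of features whose values make this prediction likely.
Among $d$ features, the most precise explanation of size at most $k$ can be found by testing about $d^k$ candidates.
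We show that, for an instance drawn from the data distribution, the dimension in this bound can be replaced by the
spectral independence $\eta$ of the distribution, a standard measure of correlation that equals $1$ for independent features.
For every classifier and every fixed $k$, an explanation of size at most $k$ whose precision is within $\varepsilon$ of the optimum
can be learned from $\widetilde{\mathcal O}(\eta^k/\varepsilon^2)\log d$ conditional samples, and this is tight up to logarithmic factors.
A second algorithm gives the same guarantee in time $(\eta k/\varepsilon)^{\mathcal O(k)}d\log^2 d$.
Neither bound depends on the feature domains or on the coverage of the explanation.
By contrast, order $d^k$ labels are necessary, even for $\eta\le2$, if only random examples are available or if the instance is chosen adversarially.
The main tool is a dimension-free maximal inequality, which recovers the precision of all short explanations at once
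from the responses of the classifier under random masks.
\end{abstract}

\section{Introduction}

A person who receives a decision from an opaque classifier may ask which facts about their case account for it.
A natural answer is a short rule: among the people who share these few characteristics, nearly all receive the same decision.
Such rules are known as \emph{anchors} \cite{Ribeiro} or \emph{probabilistic explanations} \cite{Blanc,Waeldchen}.
They are \emph{model agnostic} when they are computed from the inputs and outputs of the classifier alone.

The quality of a feature set $S$ as an explanation of $f(\vec x)$ is measured by its \emph{precision error} $\epsilon_{f,\vec x}(S)$.
This is the probability that an instance drawn from the data distribution $\D$, conditioned to agree with $\vec x$ on $S$, receives another label.
Koriche, Lagniez, Mengel and Tran \cite{KLMT} posed the resulting learning problem:
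for an arbitrary black box $f$ and a random instance $\vec x\sim\D$, minimize the expected precision error subject to $|S|\le k$.

Their approach is to learn a monomial of small zero-one loss with a constraint solver.
The benchmark in their analysis is accordingly the loss of the best single rule, which can be far from the best precision error.
For a parity of $k$ uniform bits, the first is $1/2-2^{-k}$ and the second is $0$.
So it remains to determine when the optimum itself can be approached, and at what cost.

There are two obstacles. First, the best rule may cover a tiny part of the population, in which case random examples say nothing about it.
Sampling conditionally on the rule solves this, but tests only one of about $d^k$ candidates.
Second, one would like to test many candidates together by conditioning on many features of $\vec x$.
The extra features then bias the test, both through $f$ and through their correlations with the remaining features.
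We show that this bias can be removed for all candidates simultaneously.

\subsection{Contributions}

We measure feature dependence by \emph{spectral independence} \cite{ALO}.
For binary features, this is the largest eigenvalue $\eta$ of their correlation matrix, maximized over all conditionings on feature values.
It always lies between $1$ and $d$.
As in \cite{Ribeiro}, the explainer can draw labeled instances from $\D$ conditioned on some features of $\vec x$.
Call an explanation \emph{$\varepsilon$-optimal} if it has size at most $k$ and its precision error is within $\varepsilon$ of the best for that size limit.
For every classifier, and with probability $0.99$ over the instance and the samples, we obtain the following.

\begin{enumerate}
\item An $\varepsilon$-optimal explanation can be learned from
\[
\eta^k\cdot\bigl(k\log(2\eta k/\varepsilon)\bigr)^{\mathcal O(k)}\cdot\frac{\log d}{\varepsilon^2}
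\]
nonadaptive samples, by solving $k+1$ weighted monomial learning problems (Theorem~\ref{thm.samples}).

\item An $\varepsilon$-optimal explanation can be found without a solver in time $(\eta k/\varepsilon)^{\mathcal O(k)}d\log^2d$ (Theorem~\ref{thm.time}).
The problem is thus fixed-parameter tractable.

\item For fixed $k$ and $2k+2\le\eta\le\sqrt d$, every explainer needs $\Omega(\eta^k/\varepsilon^2)$ samples in large dimension, even if it knows $\D$.
With random examples only, or for a worst-case instance, it needs $\Omega(d^k)$ already for $\eta\le2$ (Theorem~\ref{thm.lower}).
\end{enumerate}

For fixed $k$, the minimax sample complexity in this range is therefore $\eta^k/\varepsilon^2$ up to logarithmic factors.
Both algorithms rest on an extrapolation inequality (Theorem~\ref{thm.extrapolation}), which is the main technical result.

\subsection{Related Work}

\subsubsection{Model-Specific Explanations.}
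Explanations with no error are called abductive explanations or sufficient reasons \cite{Darwiche,Ignatiev}.
Finding short probabilistic explanations is $\mathsf{NP}^{\mathsf{PP}}$-hard for circuits \cite{Waeldchen} and $\mathsf{NP}$-hard for decision trees \cite{Arenas},
while a relaxed version is tractable for linear models \cite{Subercaseaux}.
The hardness results are compatible with our algorithms, which allow an additive error and take time exponential in $k$.

\subsubsection{Model-Agnostic Explanations.}
\textsc{Anchors} \cite{Ribeiro} performs a beam search with conditional samples and has no optimality guarantee.
Blanc, Lange and Tan \cite{Blanc} explain a uniformly random instance in polynomial time, with a size polynomial in the average certificate complexity of $f$.
For the uniform distribution, every rule of size $k$ covers a fraction $2^{-k}$ of the instances,
so uniform convergence and Fourier methods \cite{GL,KM} also apply directly.
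We assume neither independence nor any lower bound on coverage.

More recently, Koriche, Lagniez and Tran \cite{KLT} studied sparse linear explanations under neighborhood distributions,
and bounded their conditional error by a multiple of an unconditional loss.
Koriche and Bounia \cite{KB} gave a fixed-parameter algorithm for \emph{global} explanations, where one feature set serves all instances.
It assumes a product distribution, and its running time is polynomial in $d$ and $(ck/\varepsilon)^k$ for domains of size $c$.
Corollary~\ref{cor.global} extends this result to spectrally independent distributions and removes $c$.
Bressan et al.\ \cite{Bressan} characterize when the precision of one prescribed neighborhood per instance can be learned from random examples.
Sparse M\"obius transforms \cite{Erginbas} recover a set function from its values on chosen sets, under a sparsity assumption that we do not make.

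\subsubsection{Analytic Tools.}
For independent features, conditional expectations are governed by the orthogonal decomposition of Hoeffding \cite{Hoeffding,ODonnell}.
Gur, Lifshitz and Liu \cite{GLL} give an approximate version when all conditional correlations are very small in terms of the dimension.
Spectral independence allows perfectly correlated features, and our argument uses no orthogonal decomposition under $\D$.
We borrow four known ingredients: the local-to-global bound for block resampling \cite{AlevLau,ChenEldan},
the binomial series for the matrix sign function \cite{Higham}, the search for large Fourier coefficients \cite{GL,KM},
and interpolation across noise rates, which appears in junta testing \cite{DMN}.

\section{Preliminaries}

Let $[d]=\{1,\dots,d\}$ index the features, with $d\ge2$, and let $\D$ be a distribution on a product $\Omega=\Omega_1\times\dots\times\Omega_d$ of finite sets.
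A classifier is any map $f$ from $\Omega$ to a finite set of labels. The restriction of $\vec x$ to $S\subseteq[d]$ is written $\vec x_S$.
For $\vec x$ in the support of $\D$, the \emph{precision} and the \emph{precision error} of $S$ are
\[
v_{\vec x}(S)=\mathbb P_{\vec z\sim\D}[f(\vec z)=f(\vec x)\mid\vec z_S=\vec x_S],
\qquad \epsilon_{f,\vec x}(S)=1-v_{\vec x}(S).
\]
Put $\opt_k(\vec x)=\min_{|S|\le k}\epsilon_{f,\vec x}(S)$.
A set $S$ is \emph{$\varepsilon$-optimal} if $|S|\le k$ and $\epsilon_{f,\vec x}(S)\le\opt_k(\vec x)+\varepsilon$.
An explainer that returns such a set with probability $1-\delta$ for $\vec x\sim\D$ has expected error at most $\E[\opt_k(\vec x)]+\varepsilon+\delta$.
It therefore solves the problem of \cite{KLMT} up to an additive $\varepsilon+\delta$.
Throughout, $k\ge1$ and $\varepsilon,\delta\in(0,1/2]$. The constants in $\mathcal O(\cdot)$ are absolute.

The explainer receives $\vec x$ and $f(\vec x)$, and has access to a \emph{conditional oracle} $\COND(f,\D)$.
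Given a set $B\subseteq[d]$, called a \emph{mask}, and the values $\vec x_B$, the oracle returns $(\vec z,f(\vec z))$ with $\vec z\sim\D(\cdot\mid\vec z_B=\vec x_B)$.
One call costs one evaluation of $f$ and gives a random bit of mean $v_{\vec x}(B)$.
In running times, oracle calls, biased coin flips and arithmetic operations have unit cost.

Let $X\sim\D$ and $\eta\ge1$. The distribution is \emph{$\eta$-spectrally independent} if
\begin{equation}\label{eq.si}
\Var\Bigl(\sum_{i\notin C}\phi_i(X_i)\Bigm|X_C=\vec x_C\Bigr)\le\eta\sum_{i\notin C}\Var\bigl(\phi_i(X_i)\mid X_C=\vec x_C\bigr)
\end{equation}
for all $C\subseteq[d]$, all $\vec x$ in the support, and all $\phi_i:\Omega_i\to\mathbb R$.
Apart from the oracle, a valid $\eta$ is all that our algorithms know about $\D$.

Every product distribution has $\eta=1$.
By the Cauchy--Schwarz inequality, independent groups of at most $b$ arbitrarily dependent features give $\eta\le b$.
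One-hot encodings of independent attributes give $\eta\le2$ (Section~\ref{sec.lower}).
Bounds independent of $d$ are also known for the hard-core model inside its uniqueness regime \cite{ALO},
and follow from the Poincar\'e inequality of \cite{EKZ} for high-temperature Ising models with arbitrary external fields.

Finally, let $\HH=L^2(\D)$, and let $P(B)g=\E[g(X)\mid X_B]$.
The operators $P(B)$ are orthogonal projections of $\HH$ whose ranges increase with $B$. In general they do not commute.

\section{The Framework}

Let $\mu_p$ be the law of a mask that contains each feature independently with probability $p$.
A mask $B\sim\mu_p$ contains a given $S$ with probability $p^{|S|}$, and conditioned on this event it has the law of $S\cup B$.
Hence, a single sample of size about $p^{-k}k\log d$ estimates $\E_{B\sim\mu_p}[v_{\vec x}(S\cup B)]$ for all $|S|\le k$.
The precision of $S$ is the value of this expression at $p=0$.
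We will show that it can be extrapolated from densities $p$ that are of order $1/\eta$, up to factors polynomial in $k$ and logarithmic in the other parameters.

It would not be enough to bound the extrapolation error on average over $\vec x$ for each fixed $S$, since the explanation depends on $\vec x$.
For example, take $3k$ uniform bits and let $S$ consist of the first $k$ ones of $\vec x$.
The event that $\vec z$ has at least $7k/4$ ones has probability $2^{-\Omega(k)}$.
Yet, for most $\vec x$, its probability given $\vec z_S=\vec x_S$ tends to $1$.
(The averaging step in the proof of \cite[Lemma~1]{KLMT} likewise requires a fixed $S$; we do not use that lemma.)
We need a bound with the maximum over $S$ \emph{inside} the expectation, and we obtain it by controlling sums of squared differences.

\subsection{From Explanations to Masks}

For a function $h$ from masks to a vector space, put $\nabla_ih(B)=h(B\cup\{i\})-h(B)$ and $\nabla_T=\prod_{i\in T}\nabla_i$. Then
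\begin{equation}\label{eq.mobius}
h(S\cup B)=\sum_{T\subseteq S}\nabla_Th(B),
\end{equation}
and these identities, taken over all $S$, determine the values $\nabla_Th(B)$.

We use the biased Fourier expansion \cite{ODonnell} in the following normalization.
For $0<p<1$, let $s=p/(1-p)$. Put $\psi_i(B)=1$ if $i\in B$ and $\psi_i(B)=-s$ otherwise, and let $\psi_T=\prod_{i\in T}\psi_i$.
Under $\mu_p$, the $\psi_i$ are independent, with mean $0$ and variance $s$.
Every $h$ with values in a Hilbert space can be written as $h=\sum_T\hat h(T)\psi_T$, where
\begin{equation}\label{eq.parseval}
\hat h(T)=s^{-|T|}\E_{\mu_p}[\psi_Th]=\E_{\mu_p}[\nabla_Th],
\qquad
\E_{\mu_p}\|h\|^2=\sum_Ts^{|T|}\|\hat h(T)\|^2.
\end{equation}
The two expressions for $\hat h(T)$ agree because, in one coordinate, both equal $(1-p)(h(\{i\})-h(\emptyset))$.
The coefficient of $\nabla_Th$ at a set $W$ disjoint from $T$ is $\hat h(T\cup W)$.
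Applying Parseval's identity to $\nabla_Th$ and summing over $|T|=L$ thus gives
\begin{equation}\label{eq.tail}
\sum_{|U|\ge L}s^{|U|}\|\hat h(U)\|^2
\le\sum_U\binom{|U|}{L}s^{|U|}\|\hat h(U)\|^2
\le s^L\sum_{|T|=L}\E_{\mu_p}\|\nabla_Th\|^2 .
\end{equation}

Now let $F$ assign an operator on $\HH$ to each mask. For $w>0$, define
\[
\|F\|_w^2=\max_B\ \max_{\|g\|\le1}\ \sum_{T\subseteq[d]}w^{|T|}\|\nabla_TF(B)g\|^2 .
\]
Products of such functions are taken mask by mask.

\begin{lemma}\label{lem.product}
\textup{(i)} Let $0<\rho<1$. If $\|\Phi(C)\|\le1$ for all $C$ and $F(B)=\E_{A\sim\mu_\rho}[\Phi(A\cup B)]$, then $\|F\|_\rho\le1$.

\textup{(ii)} For all $F_1,\dots,F_m$, we have $\|F_m\cdots F_1\|_{w/m}\le\prod_{l=1}^m\|F_l\|_w$.
\end{lemma}

\begin{proof}
For (i), fix $B$ and $g$. Under $\mu_\rho$, the function $A\mapsto\Phi(A\cup B)g$ has coefficients $\nabla_TF(B)g$.
Apply \eqref{eq.parseval} and use $\rho\le\rho/(1-\rho)$.

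For (ii), consider $F_m(B\cup S)\cdots F_1(B\cup S)$.
Expand the rightmost factor around $B$ by \eqref{eq.mobius}.
In the term indexed by $W_1\subseteq S$, expand the next factor around $B\cup W_1$, over the sets $W_2\subseteq S\setminus W_1$, and continue.
Comparing the result with \eqref{eq.mobius} yields
\[
\nabla_T(F_m\cdots F_1)(B)=\sum_{T=W_1\sqcup\dots\sqcup W_m}
\nabla_{W_m}F_m(B\cup W_1\cup\dots\cup W_{m-1})\cdots\nabla_{W_1}F_1(B),
\]
where empty parts are allowed. This sum has $m^{|T|}$ terms.
By the Cauchy--Schwarz inequality, $\sum_T(w/m)^{|T|}\|\nabla_T(F_m\cdots F_1)(B)g\|^2$ is at most
\[
\sum_{W_1,\dots,W_m}w^{|W_1|+\dots+|W_m|}
\bigl\|\nabla_{W_m}F_m(B\cup W_1\cup\dots\cup W_{m-1})\cdots\nabla_{W_1}F_1(B)g\bigr\|^2 .
\]
Summing over $W_m$ removes the leftmost operator at the cost of a factor $\|F_m\|_w^2$. Repeat with $W_{m-1},\dots,W_1$.
\end{proof}

Lemma~\ref{lem.product} controls operators that have been averaged over a random mask, but $P$ itself is not of this form.
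The next lemma writes $P$ as a rapidly converging series of products of averaged operators.
It is the only place in the upper bounds where \eqref{eq.si} is used.
For the rest of this section, $\D$ is $\eta$-spectrally independent, and
\[
\theta=\frac1{16\eta},\qquad w=\frac{1}{2^{13}\eta}.
\]

\begin{lemma}\label{lem.series}
Let $\rho\in[\theta/2,\theta]$ and $R(B)=\E_{A\sim\mu_\rho}[P(A\cup B)]$. Then
\begin{equation}\label{eq.series}
P=\frac12I+\frac12\sum_{j\ge0}G_j,
\qquad\text{where}\quad G_j=\binom{2j}{j}(2R-I)\bigl(R(I-R)\bigr)^j ,
\end{equation}
and $\|G_j\|_{w/(j+1)}\le2^{-j}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We first locate the spectrum of $R(B)$ by the usual local-to-global argument \cite{AlevLau,ChenEldan}.
Fix $C$ and $g$, and put $g_i=\nabla_iP(C)g$.
Conditionally on $X_C$, each $g_i$ is a centered function of $X_i$, and it vanishes if $i\in C$. So \eqref{eq.si} gives
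\[
\sum_i\|g_i\|^2=\Bigl\langle(I-P(C))g,\sum_ig_i\Bigr\rangle
\le\|(I-P(C))g\|\Bigl(\eta\sum_i\|g_i\|^2\Bigr)^{1/2},
\]
that is, $\sum_i\|g_i\|^2\le\eta\|(I-P(C))g\|^2$.
Let $\varphi(t)=\E_{A\sim\mu_t}\|(I-P(A\cup B))g\|^2$. Differentiating and using the Pythagorean theorem,
\[
\varphi'(t)=-\frac1{1-t}\,\E_{A\sim\mu_t}\sum_i\|\nabla_iP(A\cup B)g\|^2\ge-\frac{\eta\,\varphi(t)}{1-t}.
\]
Hence $\varphi(\rho)\ge(1-\rho)^\eta\varphi(0)\ge(1-\eta\rho)\varphi(0)$.
If $P(B)g=0$, it follows that $0\le\langle g,R(B)g\rangle=\|g\|^2-\varphi(\rho)\le\|g\|^2/16$.
On the range of $P(B)$, the self-adjoint operator $R(B)$ is the identity.
So its spectrum lies in $[0,1/16]\cup\{1\}$, and $P(B)$ is the projection on its eigenspace for the eigenvalue $1$.

For $y\in[0,1]$ with $y\ne1/2$, the binomial series gives
\[
\sum_{j\ge0}\binom{2j}{j}(y(1-y))^j=(1-4y(1-y))^{-1/2}=|2y-1|^{-1}.
\]
Evaluating at the eigenvalues of $R(B)$ proves \eqref{eq.series}.

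The functions $R$, $I-R$ and $2R-I$ are averages of the contractions $P$, $I-P$ and $2P-I$.
By Lemma~\ref{lem.product}, each has $\|\cdot\|_\rho\le1$, and $\|R(I-R)\|_{\rho/2}\le1$.
We also have $\|R(B)(I-R(B))\|\le1/16$ for every $B$. Treating the term $T=\emptyset$ separately, we get
\[
\|R(I-R)\|_w^2\le\frac1{256}+\frac{2w}{\rho}\le\frac1{256}+\frac1{128}<\frac1{64}.
\]
Lemma~\ref{lem.product}(ii), with $j+1$ factors, now gives $\|G_j\|_{w/(j+1)}\le4^j8^{-j}$.
\end{proof}

For a family $c=(c_T)_{|T|\le k}$ in $\HH$, write $\|c\|_{\le k}=(\sum_{|T|\le k}\|c_T\|^2)^{1/2}$. For every $B$, the lemma gives
\begin{equation}\label{eq.term}
\bigl\|(\nabla_TG_j(B)g)_T\bigr\|_{\le k}\le2^{-j}\Bigl(\frac{j+1}{w}\Bigr)^{k/2}\|g\| .
\end{equation}

\paragraph{Note.}
Summing \eqref{eq.term} over $j$, and then using \eqref{eq.mobius}, gives
\[
\sum_{|T|\le k}\|\nabla_TP(\emptyset)g\|^2\le\mathcal O(\eta k)^k\|g\|^2,
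\qquad
\E\max_{|S|\le k}\E[g\mid X_S]^2\le\mathcal O(\eta k)^k\|g\|^2 .
\]
For independent features, the $\nabla_TP(\emptyset)g$ are the orthogonal Hoeffding components of $g$.
Thus, under spectral independence, they still satisfy a Bessel inequality with no dependence on $d$.

\subsection{From Masks to Polynomials}

To extrapolate in the density of the mask, we need to know that the quantities above are close to polynomials of low degree.
For $g\in\HH$ and $s\ge0$, define
\[
a_T(s)=\E_{B\sim\mu_p}[\nabla_TP(B)g],\qquad\text{where } p=\frac{s}{1+s}.
\]

\begin{lemma}\label{lem.polynomial}
Let $n\ge2k$ be an integer and $\sigma=1/(256\eta n)$.
For every $g\in\HH$, there are polynomials $(\pi_T)_{|T|\le k}$, with coefficients in $\HH$ and degree less than $10n^2$, such that
\[
\|a(s)-\pi(s)\|_{\le k}\le2^{1-n}(2^{14}\eta n)^{k/2}\|g\|\qquad\text{for all } s\in[0,\sigma].
\]
\end{lemma}

The idea is that we are free to choose $\rho$ in Lemma~\ref{lem.series}.
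We let $\rho$ decrease as $p$ increases, so that the law of $A\cup B$ stays fixed.
The parameter $s$ then enters only through the few coordinates on which a low-degree Fourier character depends.

\begin{proof}
Assume $\|g\|=1$ and put $\Gamma=(2n/w)^{k/2}=(2^{14}\eta n)^{k/2}$. By continuity, it suffices to consider $s\in(0,\sigma]$.
Let $\rho=(\theta-p)/(1-p)$. Since $p\le\theta/2$, we have $\rho\in[\theta/2,\theta]$.
For independent $A\sim\mu_\rho$ and $B\sim\mu_p$, the union $C=A\cup B$ has law $\mu_\theta$. We use \eqref{eq.series} with this $\rho$.

\smallskip
\emph{Step 1: discarding the terms $j\ge n$.}
For $j\ge n\ge2k$, the ratio of two consecutive bounds in \eqref{eq.term} is at most $e^{1/4}/2<2/3$.
Averaging over $B$ preserves these bounds.
Hence the terms $\frac12G_j$ with $j\ge n$ contribute to $a(s)$ a family of norm at most $\frac32\,2^{-n}\Gamma$.

\smallskip
\emph{Step 2: truncating the other terms.}
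Fix $j<n$ and write $G_j=\binom{2j}{j}F_m\cdots F_1$, where $m=2j+1\le2n$ and each $F_l$ is $R$, $I-R$ or $2R-I$.
Let $L=5n$. In $L^2(\mu_p;\HH)$, let $\Pi$ be the orthogonal projection that deletes all coefficients at sets of size at least $L$. Define
\[
u_0=\tilde u_0=g,\qquad u_l=F_lu_{l-1},\qquad\tilde u_l=\Pi(F_l\tilde u_{l-1}).
\]
Lemma~\ref{lem.product} gives $\sum_{|T|=L}\|\nabla_Tu_l(B)\|^2\le(m/\rho)^L$ for all $B$.
By \eqref{eq.tail}, the norm of $u_l-\Pi u_l$ in $L^2(\mu_p;\HH)$ is at most $(sm/\rho)^{L/2}$. Moreover,
\[
u_l-\tilde u_l=(u_l-\Pi u_l)+\Pi F_l(u_{l-1}-\tilde u_{l-1}),
\]
and $\Pi F_l$ is a contraction. So $u_m-\tilde u_m$ has norm at most $m(sm/\rho)^{L/2}$.
We have $m/\rho\le64\eta n$, hence $sm/\rho\le1/4$.
By \eqref{eq.parseval}, the coefficients of $u_m$ and $\tilde u_m$ therefore differ in $\|\cdot\|_{\le k}$ by at most
\[
s^{-k/2}m\Bigl(\frac{sm}{\rho}\Bigr)^{L/2}
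=m\Bigl(\frac m\rho\Bigr)^{k/2}\Bigl(\frac{sm}{\rho}\Bigr)^{(L-k)/2}\le2n\,\Gamma\,16^{-n}.
\]
The term $\frac12G_j$ contributes $\frac12\binom{2j}{j}\hat u_m(T)$ to $a_T(s)$, and $\frac12\sum_{j<n}\binom{2j}{j}\le4^n/6$.
Replacing $u_m$ by $\tilde u_m$ for every $j<n$ thus costs at most $n4^{-n}\Gamma/3\le\frac12\,2^{-n}\Gamma$.

\smallskip
\emph{Step 3: what remains is a polynomial.}
Each $F_l$ has the form $F(B)=\E_A[\Phi(A\cup B)]$, with $\Phi$ independent of $s$.
Given $C$, the coordinates of $B$ are independent, and each element of $C$ lies in $B$ with probability $p/\theta$.
Put $\xi_i=\ind[i\in C]/\theta-1$. Using $(1+s)p=s$ and $\psi_i^2=s+(1-s)\psi_i$, we find
\[
\E[\psi_i(B)\mid C]=s\,\xi_i,\qquad\E[\psi_i(B)^2\mid C]=s\bigl(1+(1-s)\xi_i\bigr).
\]
For $g'\in\HH$, the coefficient at $T$ of the function $B\mapsto\psi_U(B)F(B)g'$ is $s^{-|T|}\E[\psi_T(B)\psi_U(B)\Phi(C)]g'$, which equals
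\[
\E_{C\sim\mu_\theta}\Bigl[\prod_{i\in T\setminus U}\xi_i\prod_{i\in U\setminus T}(s\,\xi_i)\prod_{i\in T\cap U}\bigl(1+(1-s)\xi_i\bigr)\,\Phi(C)\Bigr]g'.
\]
Since $\theta$ does not depend on $s$, this operator is a polynomial in $s$ of degree at most $|U|$.
Only sets with $|U|<L$ occur in $\tilde u_{l-1}$.
By induction, every coefficient of $\tilde u_l$ is a polynomial in $s$ of degree at most $l(L-1)<10n^2$.

Let $\pi_T$ be the sum over $j<n$ of $\frac12\binom{2j}{j}$ times the coefficient at $T$ of the corresponding $\tilde u_m$, plus $g/2$ if $T=\emptyset$.
The errors of Steps 1 and 2 add up to $2^{1-n}\Gamma$.
\end{proof}

We extrapolate from the Chebyshev nodes of $[0,\sigma]$. Let $r=10n^2$, and for $l\in[r]$ put
\[
\alpha_l=\frac{(2l-1)\pi}{4r},\qquad s_l=\sigma\sin^2\alpha_l,\qquad p_l=\frac{s_l}{1+s_l},\qquad
\lambda_l=\frac{(-1)^{l-1}}{r}\cot\alpha_l .
\]
The numbers $1-2s_l/\sigma=\cos2\alpha_l$ are the roots of the Chebyshev polynomial of degree $r$.
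Its derivative at the $l$th root is $(-1)^{l-1}r/\sin2\alpha_l$, and its value at $1$ is $1$.
So $\lambda_l$ is the value at $s=0$ of the $l$th Lagrange polynomial, and $Q(0)=\sum_l\lambda_lQ(s_l)$ for every polynomial $Q$ of degree less than $r$.
From $|\lambda_l|\le4/(\pi(2l-1))$ and $\sin\alpha_1\ge1/(2r)$, we get
\begin{equation}\label{eq.nodes}
\sum_l|\lambda_l|\le r-1,\qquad p_l\ge p_1\ge\frac{\sigma}{8r^2}\ge\frac1{2^{18}\eta n^5}.
\end{equation}
The \emph{extrapolated precision} of $S$ is
\[
\tilde v_{\vec x}(S)=\sum_{l=1}^r\lambda_l\,\E_{B\sim\mu_{p_l}}[v_{\vec x}(S\cup B)].
\]

\begin{theorem}\label{thm.extrapolation}
For every $\eta$-spectrally independent $\D$, every classifier $f$, and every integer $n\ge2k$,
\begin{equation}\label{eq.main}
\E_{\vec x\sim\D}\Bigl[\max_{|S|\le k}\bigl(\tilde v_{\vec x}(S)-v_{\vec x}(S)\bigr)^2\Bigr]\le400\,n^4\,4^{-n}\,(2^{15}\eta n)^k .
\end{equation}
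\end{theorem}

\begin{proof}
Fix a label $y$, let $g=\ind[f=y]$, and put $e^y=\sum_l\lambda_la(s_l)-a(0)$.
The same combination of the polynomials of Lemma~\ref{lem.polynomial} vanishes. So, by \eqref{eq.nodes},
\[
\|e^y\|_{\le k}\le r\,2^{1-n}(2^{14}\eta n)^{k/2}\,\|\ind[f=y]\|.
\]
If $f(\vec x)=y$, then $v_{\vec x}(B)=(P(B)g)(\vec x)$, and \eqref{eq.mobius} gives
$\tilde v_{\vec x}(S)-v_{\vec x}(S)=\sum_{T\subseteq S}e^y_T(\vec x)$.
Consequently, for every $\vec x$ in the support,
\[
\max_{|S|\le k}\bigl(\tilde v_{\vec x}(S)-v_{\vec x}(S)\bigr)^2\le2^k\sum_y\sum_{|T|\le k}e^y_T(\vec x)^2 .
\]
Take expectations and use $\sum_y\|\ind[f=y]\|^2=1$.
\end{proof}

From now on, $n$ is the least integer $n\ge2k$ for which the right-hand side of \eqref{eq.main} is at most $\varepsilon^2\delta/108$. Thus
\begin{equation}\label{eq.n}
n=\mathcal O\Bigl(k\log(2\eta k)+\log\frac1{\varepsilon\delta}\Bigr).
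\end{equation}
Call $\vec x$ \emph{typical} if $|\tilde v_{\vec x}(S)-v_{\vec x}(S)|\le\varepsilon/6$ for all $|S|\le k$.
By Markov's inequality, $\vec x\sim\D$ is typical with probability at least $1-\delta/3$.

\subsection{Learning Explanations via Constraint Optimization}

For each $l\in[r]$, draw $M$ independent masks $B_{l1},\dots,B_{lM}$ from $\mu_{p_l}$ and call the oracle once on each.
Let $y_{li}=1$ if the returned label is $f(\vec x)$, and $y_{li}=0$ otherwise. Define
\[
V(S)=\frac1M\sum_{l=1}^r\sum_{i=1}^M\lambda_l\,p_l^{-|S|}\,y_{li}\,\ind[S\subseteq B_{li}].
\]
The map $B\mapsto\ind[S\subseteq B]$ is a monotone monomial.
For a fixed size $K$, maximizing $V$ is therefore a weighted version of the monomial learning problem of \cite{KLMT},
in which the examples are masks and the weights are signed.
Table~\ref{table.cop} gives the corresponding constraint optimization problem.
The explainer solves it for $K=0,\dots,k$ and returns the best solution.

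\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
(i) & Feature variables: & $Y_j\in\{0,1\}$ for $j\in[d]$\\
(ii) & Mask variables: & $U_{li}\in\{0,1\}$ for $l\in[r]$, $i\in[M]$\\
\midrule
(iii) & Size constraint: & $\sum_jY_j=K$\\
(iv) & Mask constraints: & $U_{li}\leftrightarrow\bigl(\sum_{j\notin B_{li}}Y_j=0\bigr)$\\
\midrule
(v) & Objective: & $\max\ \sum_{l,i}\lambda_l\,p_l^{-K}y_{li}\,U_{li}$\\
\bottomrule
\end{tabular}
\caption{Maximizing the estimated precision over explanations of size $K$.}
\label{table.cop}
\end{table}

\begin{theorem}\label{thm.samples}
Let $\D$ be $\eta$-spectrally independent, let $f$ be any classifier, and let $n$ be as in \eqref{eq.n}. With
\[
\eta^k\,n^{\mathcal O(k)}\,\frac{\log d}{\varepsilon^2}
\]
nonadaptive calls to $\COND(f,\D)$, the following holds with probability at least $1-\delta$ over $\vec x\sim\D$ and the samples:
$|V(S)-v_{\vec x}(S)|\le\varepsilon/3$ for all $|S|\le k$. In particular, the returned explanation is $\varepsilon$-optimal.
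\end{theorem}

\begin{proof}
Fix $\vec x$, $l$ and $S$. The variables $p_l^{-|S|}y_{li}\ind[S\subseteq B_{li}]$, for $i\in[M]$, are independent with mean $\E_{B\sim\mu_{p_l}}[v_{\vec x}(S\cup B)]\le1$.
They lie in $[0,p_1^{-k}]$, so their variance is at most $p_1^{-k}$.
By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon/(6r)$ with probability at most $2\exp(-M\varepsilon^2p_1^k/(108r^2))$. Take
\[
M=\Bigl\lceil\frac{108\,r^2}{\varepsilon^2p_1^k}\,\ln\frac{6r(d+1)^k}{\delta}\Bigr\rceil .
\]
By a union bound and \eqref{eq.nodes}, with probability at least $1-\delta/3$ we have $|V(S)-\tilde v_{\vec x}(S)|\le\varepsilon/6$ for all $|S|\le k$.
If $\vec x$ is also typical, the claimed accuracy follows, and a maximizer of $V$ loses at most $2\varepsilon/3$ in precision.
Finally, the choice of $n$ ensures $\log(1/\delta)=\mathcal O(n)$, so \eqref{eq.nodes} gives the stated bound on the number $rM$ of calls.
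\end{proof}

\subsection{From Constraint Optimization to Bounded Search}

In the worst case, a solver may still need time $d^k$.
We can avoid this because $\tilde v_{\vec x}$, unlike $v_{\vec x}$, is built from averages over random masks, to which Parseval's identity applies at every single instance.
We use the following variant of the algorithm of \cite{GL,KM}.

\begin{lemma}\label{lem.list}
Let $h$ map masks to $[0,1]$, and suppose that for any $B$ we can draw independent bits of mean $h(B)$.
Let $p,\omega,\delta'\in(0,1)$ and $s=p/(1-p)$.
With $(2/\omega)^{\mathcal O(k)}\log^2d\,\log(2/\delta')$ draws, and a running time $d$ times a bound of this form,
one can compute a list of nonempty sets that contains at most $2\omega^{-t}$ sets of each size $t\le k$.
With probability at least $1-\delta'$, it includes every $W$ with $1\le|W|\le k$ and $s^{|W|}\hat h(W)^2\ge\omega^{|W|}$.
\end{lemma}

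\begin{proof}
Add dummy features so that $d$ is a power of two. At level $j=0,\dots,\log_2d$, divide $[d]$ into $2^j$ equal intervals.
The \emph{pattern} of $T$ is the set of intervals that meet $T$.
The \emph{weight} of a pattern is the sum of $s^{|T|}\hat h(T)^2$ over all $T$ with that pattern. At each level, the weights sum to at most $1$.

For $J\subseteq[d]$, let $B\sim\mu_p$ and obtain $B'$ by redrawing the coordinates outside $J$. Then
$\E[h(B)h(B')]=\sum_{T\subseteq J}s^{|T|}\hat h(T)^2$, and the product of two drawn bits is an unbiased estimate of this number.
By inclusion--exclusion, the weight of a pattern with at most $k$ intervals is a signed sum of at most $2^k$ such numbers.
By Hoeffding's inequality, it can be estimated within $\omega^k/4$, with failure probability $\delta''$, from $(2/\omega)^{\mathcal O(k)}\log(2/\delta'')$ draws.

Start from the nonempty pattern at level $0$. At each level, keep the patterns with estimate at least $3\omega^k/4$.
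Refine each by replacing every interval with its left half, its right half, or both, and discard patterns with more than $k$ intervals.
At the last level, patterns are sets. List those $W$ whose estimate is at least $3\omega^{|W|}/4$.

Suppose that all estimates are accurate. Then every required set survives all levels and is listed.
At most $2\omega^{-k}$ patterns are kept per level, and each listed set of size $t$ has weight at least $\omega^t/2$, so there are at most $2\omega^{-t}$ of them.
If either count is ever exceeded, stop and return the empty list.
In all cases there are $\mathcal O(3^k\omega^{-k}\log d)$ estimates, and a union bound completes the proof.
\end{proof}

\begin{theorem}\label{thm.time}
Let $\D$ be $\eta$-spectrally independent and let $f$ be any classifier.
With probability at least $1-\delta$ over $\vec x\sim\D$ and the samples, an $\varepsilon$-optimal explanation can be found
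with $\kappa\log^2d$ calls to $\COND(f,\D)$ and in time $\kappa\,d\log^2d$, where
\[
\kappa=\Bigl(\frac{\eta k\log(2/\delta)}{\varepsilon}\Bigr)^{\mathcal O(k)} .
\]
\end{theorem}

\begin{proof}
Put $\tau=\varepsilon/(6kr)$ and $\omega=s_1\tau^2$. We grow a tree of feature sets from the root $\emptyset$.
At a node $U$, let $h_U(B)=v_{\vec x}(U\cup B)$, and apply Lemma~\ref{lem.list} to $h_U$ with each of the densities $p_1,\dots,p_r$.
The children of $U$ are the sets $U\cup W$ of size at most $k$, where $W$ is listed and disjoint from $U$.
Finally, estimate $v_{\vec x}(U)$ within $\varepsilon/6$ at every node by direct sampling, and return the node with the largest estimate.

A node has at most $2r\omega^{-t}\le(2r/\omega)^t$ children that add $t$ features.
An integer $j$ has at most $2^j$ compositions, so the tree has at most $N_0=(k+1)(4r/\omega)^k$ nodes.
Give each list failure probability $\delta/(3rN_0)$, and each final estimate failure probability $\delta/(3N_0)$.
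By \eqref{eq.nodes} and \eqref{eq.n}, $r/\omega$ is polynomial in $\eta k\log(2/\delta)/\varepsilon$, which gives the stated costs.
With probability at least $1-\delta$, the instance is typical and all lists and estimates are correct. Assume this from now on.

Let $S^*$ be an optimal explanation, and let $U$ be an inclusion-maximal node among those contained in $S^*$.
No nonempty $W\subseteq S^*\setminus U$ is listed at $U$.
Since $s_l\ge s_1$, each such $W$ satisfies $|\hat h_U(W)|<\tau^{|W|}$ under every $\mu_{p_l}$. By \eqref{eq.mobius} and \eqref{eq.parseval},
\[
\Bigl|\E_{B\sim\mu_{p_l}}\bigl[v_{\vec x}(S^*\cup B)-v_{\vec x}(U\cup B)\bigr]\Bigr|
=\Bigl|\sum_{\emptyset\ne W\subseteq S^*\setminus U}\hat h_U(W)\Bigr|
\le(1+\tau)^k-1\le\frac{\varepsilon}{3r}.
\]
Hence $|\tilde v_{\vec x}(S^*)-\tilde v_{\vec x}(U)|\le\varepsilon/3$.
As $\vec x$ is typical, $v_{\vec x}(U)\ge v_{\vec x}(S^*)-2\varepsilon/3$. The final selection loses at most another $\varepsilon/3$.
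\end{proof}

The same algorithms solve the global problem of \cite{KB}.

\begin{corollary}\label{cor.global}
Within the bounds of either Theorem~\ref{thm.samples} or Theorem~\ref{thm.time} on calls and time, one can find with probability at least $1-\delta$
a single set $S$ that minimizes $\E_{\vec x\sim\D}[\epsilon_{f,\vec x}(S)]$ over $|S|\le k$, up to an additive $\varepsilon$.
\end{corollary}

\begin{proof}
Both proofs use only two facts about $v_{\vec x}$: we can draw bits of mean $v_{\vec x}(B)$, and its extrapolation error is at most $\varepsilon/6$.
The function $\bar v(B)=\E_{\vec x}[v_{\vec x}(B)]$ has both properties.
A bit is obtained by drawing a fresh $\vec x$ with the empty mask and then calling the oracle on $\vec x_B$.
The error bound follows from Theorem~\ref{thm.extrapolation} and Jensen's inequality.
\end{proof}

\section{Lower Bounds}\label{sec.lower}

We now show that the factor $\eta^k/\varepsilon^2$ is necessary, as are conditional samples and the randomness of the instance.
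All three bounds hold for binary features, binary labels, and a distribution known to the explainer.
In this situation, a call to $\COND(f,\D)$ can be simulated by one membership query, that is, one evaluation of $f$ at a chosen point.

\begin{theorem}\label{thm.lower}
There is an absolute constant $c$ with the following property.
Let $\varepsilon\le1/40$, $q_0=c\,k\varepsilon^{-2}\log(k/\varepsilon)$ and $d\ge q_0^2$.
Consider explainers that, for every $f:\{0,1\}^d\to\{0,1\}$, return an $\varepsilon$-optimal explanation with probability at least $0.99$.
\begin{enumerate}
\item[(a)] For $2k+2\le\eta\le\sqrt d$, there is an $\eta$-spectrally independent $\D$ for which explaining $\vec x\sim\D$ requires
$\binom{\lfloor\eta/2\rfloor}{k}/(1000\varepsilon^2)$ membership queries.
\item[(b)] There is a $2$-spectrally independent $\D$ for which explaining $\vec x\sim\D$ from random labeled examples requires
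$\bigl(\frac{d}{2k+2}\bigr)^k/(1000\varepsilon^2)$ examples.
\item[(c)] There are a product distribution $\D$ of full support and a fixed instance whose explanation requires $0.99\binom dk-1$ membership queries.
\end{enumerate}
\end{theorem}

In the construction for (a) and (b), the candidate rules cover sets that meet only at $\vec x$, so each label informs on at most one of them.

\begin{proof}
\emph{The distribution.}
For (a), take $b=\lfloor\eta/2\rfloor$ and a prime $q\in(\sqrt d,2\sqrt d]$.
For (b), take $b=k+1$ and a prime $q\in(\frac d{2k+2},\frac d{k+1}]$.
In both cases, $b\ge k+1$, $q\ge\max(b,q_0)$ and $bq\le d$.
A \emph{point} is a polynomial $u$ of degree at most $k$ over $\mathbb F_q$.
Its $b$ \emph{attributes} are its values at $b$ fixed distinct elements of $\mathbb F_q$.
Encode each attribute by $q$ one-hot features, pad with constant features, and let $\D$ be uniform on the points.
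Any $k+1$ attributes are independent and uniform, and they determine the point.

For any random one-hot vector $(Z_a)$ with probabilities $(\nu_a)$, and any real numbers $(t_a)$,
\[
\Var\Bigl(\sum_at_aZ_a\Bigr)=\sum_{a<a'}\nu_a\nu_{a'}(t_a-t_{a'})^2\le2\sum_a\Var(t_aZ_a).
\]
Every function of a binary feature is affine, so the Cauchy--Schwarz inequality across attributes gives \eqref{eq.si} with constant $2b$.
If $b=k+1$, the attributes are independent and remain so under conditioning on features, so the constant is $2$.

A \emph{flat} is a set of points obtained by prescribing $j\le k$ attributes. It is a \emph{line} if $j=k$.
A line has $q$ points, two distinct lines share at most one point, and each point lies on $N=\binom bk\ge2$ lines.
For each flat that is not a line, fix a partition into $q^{k-j}\ge q$ lines.

\smallskip
\emph{The classifier.}
Let $\beta=10\varepsilon\le1/4$ and $\gamma=\beta/100$. Mark each line independently with probability $1/N$.
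Given the marks, label the points independently: $f(u)=1$ with probability $1/2+\beta$ if $u$ lies on a marked line, and with probability $1/2$ otherwise.
Set $f=0$ outside the support. Call the outcome \emph{regular} if
\begin{itemize}
\item the mean of $f$ on each marked line is within $\gamma$ of $1/2+\beta$;
\item the mean of $f$ on each unmarked line is at most $1/2+2\beta/3+\gamma$;
\item in each of the fixed partitions, at most a fraction $11/20$ of the lines is marked.
\end{itemize}
Given the mark of a line, the labels of its points are independent, because they depend on disjoint sets of other lines.
A point of an unmarked line lies on a marked one with probability $1-(1-1/N)^{N-1}\le1-1/e<2/3$.
There are at most $(bq+1)^k\le q^{3k}$ flats.
By Hoeffding's inequality, regularity thus fails with probability at most $2q^{3k}e^{-2q\gamma^2}$.
For $c$ large enough, this is at most $0.01$, and also $k/q\le\gamma$.

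Let $\mathcal E$ be the event that $f(\vec x)=1$ and exactly one line through $\vec x$ is marked. Its probability is at least $1/(2e)>0.18$.
Suppose that $\mathcal E$ holds and the outcome is regular.
The $k$ features of value $1$ that define the marked line have precision at least $1/2+0.99\beta$.
Any other explanation of size at most $k$ covers either an unmarked line, or a larger flat from which its features of value $0$ remove a fraction at most $k/q$.
Its precision is at most
\[
\frac12+\Bigl(\frac{11}{20}+\frac9{20}\cdot\frac23\Bigr)\beta+2\gamma=\frac12+0.87\beta .
\]
The gap exceeds $\varepsilon$. Conditioned on $\mathcal E$, the explainer must therefore identify the marked line with probability at least $1-0.02/0.18=8/9$.

\smallskip
\emph{The information bound.}
Condition on $\mathcal E$, on $\vec x$, and on the marks of all lines that miss $\vec x$.
The marked line $\ell$ is uniform among the $N$ lines through $\vec x$. Let $\mathbb P_\ell$ be the corresponding law of the explainer's transcript.
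Let $\mathbb P_0$ be its law when $f(\vec x)=1$ but no line through $\vec x$ is marked.
Write $m_\ell$ for the expected number of distinct points of $\ell\setminus\{\vec x\}$ whose labels are seen under $\mathbb P_0$.

The two label distributions differ only on $\ell\setminus\{\vec x\}$.
At each such point, their relative entropy is at most $-\frac12\ln(1-4\beta^2)\le3\beta^2$.
The chain rule gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\ell)\le3\beta^2m_\ell$.
By Pinsker's inequality and concavity, the probability of identifying $\ell$ is at most
\[
\frac1N+\sqrt{\tfrac32\beta^2\,\bar m},\qquad\text{where }\bar m=\frac1N\sum_\ell m_\ell .
\]
This can reach $8/9$ only if $\bar m\ge1/(10\beta^2)=1/(1000\varepsilon^2)$.
With $m$ membership queries, $\bar m\le m/N$, since the sets $\ell\setminus\{\vec x\}$ are disjoint.
With $m$ random examples, $\bar m\le mq^{-k}$. This proves (a) and (b).

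\smallskip
\emph{A worst-case instance.}
Let the features be independent, each equal to $1$ with probability $1/(10d)$, and let $\vec x$ be the all-ones vector.
Choose a uniformly random set $J$ of size $k$. Let $f$ equal $1$ exactly at $\vec x$ and at the indicator vector of $J$.
Given $\vec z_S=\vec x_S$, the instance $\vec z$ is the indicator vector of $S$ with probability at least $0.9$.
So $J$ has precision at least $0.9$, and every other set of size at most $k$ has precision at most $0.1$.
Each query tests at most one value of $J$, so $m$ queries identify it with probability at most $(m+1)/\binom dk$. This proves (c).
\end{proof}

\section{Conclusion}

For a random instance and an explainer with conditional samples, the cost of a near-optimal explanation is governed by the dependence among the features.
For fixed $k$, about $\eta^k/\varepsilon^2$ samples are sufficient for every classifier and necessary in the worst case,
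and for bounded $\eta$ the search takes nearly linear time in the dimension.

These results are theoretical, and the constants in our proofs are too large for direct use.
The upper and lower bounds differ by a factor $(k\log(2\eta k/\varepsilon))^{\mathcal O(k)}\log d$, which matters when $k$ grows.
We also assume an exact conditional sampler.
Finally, a latent variable that affects all features can make $\eta$ proportional to $d$.
Whether such distributions, for example mixtures of a few spectrally independent ones, admit similar bounds remains open.

\end{document}
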